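# On Reswitching and Sharp Cycle Length Bounds in EOQ Cost Models with Opportunity Costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We consider the average cost EOQ model with backorders, an opportunity cost of holding, and a positive, increasing, left continuous ordering cost function. Birbil, Bülbül, Frenk and Mulder showed that the optimal cycle length at opportunity cost rate zero bounds the one at any positive rate. We determine how far this comparison extends to two positive rates. Raising the rate can lengthen the optimal cycle, and this can happen any finite number of times. Let $\sigma=b/(b+h)$, where $b$ and $h$ are the backorder and out-of-pocket holding cost rates. The supremum of the factor by which the cycle can grow is $1$ under economies of scale, $\sqrt2$ for subadditive costs, $1+\sqrt\sigma$ for convex costs, and infinite in general. Growth is possible only when the new fill rate is below $\sigma/2$. Imposing the old optimal cycle length as an upper bound multiplies the cost by less than $1+\sigma/(2+2\sqrt\sigma)<5/4$, and the first constant is sharp. We also find the best upper bound on the optimal cycle length that follows from a majorant of the ordering cost.

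Keywords: Inventory; EOQ cost model; opportunity cost; comparative statics; reswitching.

---

**1. Introduction.** In the economic order quantity (EOQ) model of Harris (1913), dearer capital leads to smaller orders. The matter is less clear when purchase and transportation costs are nonlinear, because the capital tied up in an item then depends on the size of the lot in which it arrived. Birbil et al. (2015) study this situation for general increasing ordering costs. Their general solution procedure needs an upper bound on the optimal cycle length, and they provide two. Their Lemma 3.2 compares a positive opportunity cost rate with rate zero. Their Lemma 5.3 gives a formula based on an affine majorant of the ordering cost. Neither bound depends on the rate, and they note that the second may be weak for this reason.

A natural improvement would be to show that the optimal cycle length decreases in the rate. A solution at one rate would then bound the solutions at all higher rates. We show that this is false when backorders are allowed, even for full truckload (FTL) shipments with identical trucks. We call an increase of the optimal lot size after an increase of the rate a *rebound*, and we determine how large and how costly a rebound can be.

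Table 1 lists the sharp factors. Here $c(Q)$ is the cost of ordering $Q$ items, and it is positive, increasing and left continuous. The entries hold for every positive demand rate, fixed ordering cost, holding cost rate $h$ and finite backorder cost rate $b$, with $\sigma=b/(b+h)$.

| Class of ordering cost functions | Supremum of the rebound factor |
|---|---|
| $c(Q)/Q^2$ decreasing (includes economies of scale) | no rebound |
| $c(Q)/Q^p$ decreasing, for a given $p>2$ | $p-1$ |
| Subadditive (includes FTL and the carload schedules of Appendix A) | $\sqrt2$ |
| Convex | $1+\sqrt\sigma$ |
| All | $\infty$ |

Table 1: Largest growth of the optimal lot size when the opportunity cost rate rises.

Besides Table 1, this paper contributes (i) a sharp condition that excludes rebounds and contains the comparison with rate zero as a special case; (ii) the exact worst-case loss from ignoring rebounds; (iii) instances in which the optimal lot size oscillates arbitrarily often; and (iv) the best possible form of the affine bound, which improves the known formula by a factor of up to two. Section 2 reviews earlier work and Section 3 describes the model. We prove the inequalities in Section 4 and show that they are sharp in Section 5. Section 6 treats majorants.

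**2. Review of Related Literature.** Lot sizing with a charge per truck goes back to Lippman (1969, 1971) and Aucamp (1982). Lee (1986) adds freight discounts, and Jucker and Rosenblatt (1985) discuss carload discounts. Konur and Toptal (2012) allow both economies and diseconomies of scale. Frenk et al. (2014) treat general ordering and holding-backlog costs. The closest work is Birbil et al. (2015), from which we take the model. We also borrow their device of comparing an ordering cost function with a constant one. They use the constant as a minorant to the right of a point, whereas in Section 6 we use it as a majorant to the left.

Topkis (1978) and Milgrom and Shannon (1994) give general conditions under which optimal decisions are monotone in a parameter. Our first step, adding two optimality inequalities, is the standard argument of that literature. The return of a production technique as the interest rate rises is known in capital theory as *reswitching* (Sraffa, 1960; Samuelson, 1966), and we borrow the term. We are not aware of earlier examples of, or bounds on, this effect in the present model.

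Hadley (1964) compares the average cost criterion with discounting in the classical model. Our results concern the average cost criterion only.

**3. Mathematical Model.** Fix the demand rate $\lambda>0$, the fixed ordering cost $a>0$, the out-of-pocket holding cost rate $h>0$ and the backorder cost rate $0<b<\infty$. Put $\sigma=b/(b+h)$. An *ordering cost function* is an increasing, left continuous function $c:(0,\infty)\to(0,\infty)$. The words increasing and decreasing are meant in the weak sense.

An item from a lot of size $Q$ is valued at $u(Q)=c(Q)/Q$. At opportunity cost rate $r\ge0$, holding it costs $h+ru(Q)$ per unit time. The best order-up-to level is then $\theta Q$, where $\theta=b/(b+h+ru(Q))$ is the *fill rate*. By relation (8) of Birbil et al. (2015), the resulting average cost is

$$F_c(r,Q)=\frac{\lambda(a+c(Q))}{Q}+\frac{bQ}{2}\left(1-\frac{b}{b+h+ru(Q)}\right). \tag{1}$$

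This expression increases in $r$ and in the value $c(Q)$. It is lower semi-continuous in $Q$ and tends to infinity as $Q\downarrow0$ or $Q\uparrow\infty$. Its minimum $v_c(r)$ is therefore attained. The cycle length is $Q/\lambda$, so ratios of lot sizes and of cycle lengths coincide.

**Definition 3.1** *A rebound consists of rates $0\le r_1<r_2$ and lot sizes $Q_1<Q_2$ such that $Q_i$ minimizes $F_c(r_i,\cdot)$ for $i=1,2$. Its factor is $x=Q_2/Q_1$.*

**Example 3.1 (Reswitching)** Let $\lambda=1$, $a=1609$, $h=2$ and $b=8$. Let $c(Q)$ equal $100$ on $(0,1]$, $1800$ on $(1,2]$, and $2000Q$ for $Q>2$. The average cost decreases strictly on each of the first two intervals and exceeds $2000$ on the third. The remaining candidates have the following costs.

| | $r=0$ | $r=0.1$ | $r=0.7$ |
|---|---|---|---|
| $Q=1$ | 1709.80 | **1711.40** | 1712.60 |
| $Q=2$ | **1706.10** | 1711.86 | **1712.40** |

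The optimal lot size is first halved and then doubled.

It is convenient to change units. Given $Q_0>0$, put

$$q=\frac{Q}{Q_0},\qquad k=\frac{2\lambda a}{bQ_0^2},\qquad \rho=\frac{r\sigma Q_0}{2\lambda},\qquad \hat c(q)=\frac{2\lambda c(Q_0q)}{bQ_0^2}.$$

In scaled calculations we write $c$ for $\hat c$ and $u(q)$ for $\hat c(q)/q$. Dividing (1) by $bQ_0/2$ gives

$$f_\rho(q)=\frac kq+u(q)+q\left(1-\frac{\sigma}{1+\rho u(q)}\right). \tag{2}$$

We also put $f_\infty(q)=k/q+u(q)+q$. The scaling preserves ratios of lot sizes, ratios of costs and all classes in Table 1. To bound a rebound we may thus assume $Q_1=Q_0$. To construct an example we may choose $k>0$ freely, since for the given $\lambda,a,h,b$ every $k$ corresponds to some $Q_0$.

We shall use three elementary facts.

(A) For $0\le\rho\le\infty$ we have $f_\rho(q)\ge k/q+(1-\sigma)q$ and $f_\rho(1)\le k+c(1)+1$. Hence, if $k$ ranges over a compact subset of $(0,\infty)$ and $c(1)$ is bounded, all optimal lots lie in one compact interval $I\subset(0,\infty)$.

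(B) If functions converge uniformly on $I$ to a lower semi-continuous function $f$, their minimizers eventually lie in any given open neighborhood of the set of minimizers of $f$.

(C) On an interval where $c$ equals a constant $\gamma$, differentiation gives, for finite $\rho$,

$$q^2f_\rho'(q)=-(k+\gamma)+(1-\sigma)q^2+\sigma\left(\frac{\rho\gamma q}{q+\rho\gamma}\right)^2 .$$

The right side increases strictly in $q$ and is at most $q^2-(k+\gamma)$. So a constant ordering cost function has a unique optimal lot. Also, $f_\rho$ decreases strictly along a step of height $\gamma$ as long as $q^2<k+\gamma$.

**4. Upper bounds on the size and the cost of a rebound.** Consider a rebound, scaled so that the lots $1$ and $x>1$ are optimal at the rates $\rho_1<\rho_2$, respectively. Write

$$u_1=u(1),\qquad u_2=u(x),\qquad \theta_{ij}=\frac{\sigma}{1+\rho_ju_i},\qquad D=f_{\rho_2}(1)-f_{\rho_2}(x)\ge0,$$

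and introduce

$$g(u)=\frac{(1+\rho_1u)(1+\rho_2u)}{u}=\frac1u+\rho_1+\rho_2+\rho_1\rho_2u .$$

All bounds of this section start from the next result.

**Lemma 4.1** *Every rebound satisfies:*

(*i*) $x\,g(u_1)\le g(u_2)$;

(*ii*) $u_2>xu_1$, *that is,* $c(x)>x^2c(1)$;

(*iii*) $x\theta_{22}<\theta_{12}$;

(*iv*) $k/x>1+u_1+D/(x-1)$.

Proof. Adding $f_{\rho_1}(1)\le f_{\rho_1}(x)$ and $f_{\rho_2}(x)\le f_{\rho_2}(1)$ gives $x(\theta_{21}-\theta_{22})\le\theta_{11}-\theta_{12}$. Since $\theta_{i1}-\theta_{i2}=(\rho_2-\rho_1)u_i\theta_{i1}\theta_{i2}/\sigma$, this reads

$$xu_2\theta_{21}\theta_{22}\le u_1\theta_{11}\theta_{12}, \tag{3}$$

which is (*i*).

Monotonicity of $c$ gives $xu_2\ge u_1$. If $u_2<u_1$, then $\theta_{21}\theta_{22}>\theta_{11}\theta_{12}$, which contradicts (3). If $u_2=u_1$, then (3) contradicts $x>1$. Hence $u_2>u_1$. As $g(u)/u$ decreases strictly, (*i*) yields $x<u_2/u_1$, and (*ii*) follows.

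The function $u\mapsto u/(1+\rho_1u)$ increases strictly. Thus $u_2\theta_{21}>u_1\theta_{11}$, and (3) gives (*iii*).

Finally, by (2),

$$k\,\frac{x-1}{x}=D+(u_2-u_1)+(x-1)+(\theta_{12}-x\theta_{22}).$$

By (*ii*) and (*iii*), the right side exceeds $D+(x-1)(1+u_1)$. This proves (*iv*). □

**4.1 Bounds for all ordering cost functions.** We first show that a rebound requires a large opportunity cost per item.

**Lemma 4.2** *For a rebound, let $\kappa=\sqrt{r_1r_2}\,u(Q_2)/(b+h)$ in the original units. Then*

$$\kappa>1\qquad\text{and}\qquad x\le\frac{(1+\kappa)^2}{4\kappa}.$$

*In particular, $r_1>0$, and the fill rate of the lot $Q_2$ at rate $r_2$ is below $\sigma/2$.*

Proof. In scaled units $\kappa=\bar\rho u_2$, where $\bar\rho=\sqrt{\rho_1\rho_2}$. By Lemma 4.1 we have $u_2>u_1$ and

$$0<g(u_2)-g(u_1)=(u_2-u_1)\left(\bar\rho^2-\frac1{u_1u_2}\right).$$

Hence $\kappa^2\ge\bar\rho^2u_1u_2>1$. Put $s=(\rho_1+\rho_2)/\bar\rho\ge2$. Then $g(u_1)\ge\bar\rho(2+s)$ and $g(u_2)=\bar\rho(\kappa+\kappa^{-1}+s)$. Therefore

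$$x\le\frac{\kappa+\kappa^{-1}+s}{2+s}\le\frac{\kappa+\kappa^{-1}+2}{4}.$$

The claim about the fill rate follows from $\rho_2u_2>\kappa>1$. □

Taking $r_1=0$ recovers Lemma 3.2 of Birbil et al. (2015) in our setting. Lemma 4.2 also gives a test that needs only a solution $Q_1$ at the lower rate. Any optimal $Q_2$ at the higher rate satisfies $\lambda u(Q_2)\le v_c(r_2)\le F_c(r_2,Q_1)$. So $Q_1$ bounds every optimal lot at rate $r_2$ whenever

$$\sqrt{r_1r_2}\,F_c(r_2,Q_1)\le\lambda(b+h).$$

If the test fails, a planner may still decide to search only below $Q_1$. The next lemma bounds the resulting loss.

**Lemma 4.3** *If $Q_1$ is optimal at rate $r_1$ and $r_2>r_1$, then*

$$\min_{0<Q\le Q_1}F_c(r_2,Q)<\left(1+\frac{\sigma}{2(1+\sqrt\sigma)}\right)v_c(r_2). \tag{4}$$

Proof. There is nothing to prove unless we have a rebound with $D>0$. In that case $f_{\rho_1}(1)\le f_{\rho_1}(x)\le f_{\rho_2}(x)$ implies

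$$D\le f_{\rho_2}(1)-f_{\rho_1}(1)=\theta_{11}-\theta_{12}\le\sigma-\theta_{12}.$$

Together with parts (*iii*) and (*iv*) of Lemma 4.1, this gives

$$f_{\rho_2}(x)>\frac kx+x-\theta_{12}>2+(x-1)+\frac{D}{x-1}-\theta_{12}\ge2+2\sqrt D+D-\sigma .$$

Since $D\le\sigma$, we obtain

$$\frac{f_{\rho_2}(x)}{D}>\frac{2-\sigma}{D}+\frac2{\sqrt D}+1\ge\frac{2(1+\sqrt\sigma)}{\sigma}.$$

Hence the choice $Q=Q_1$ already satisfies (4). □

**4.2 Bounds for special classes of ordering cost functions.** We now prove the inequalities behind Table 1. Recall that $c$ is subadditive if $c(Q+Q')\le c(Q)+c(Q')$ for all $Q,Q'>0$.

**Lemma 4.4** *Let $c$ be an ordering cost function.*

(*i*) *If $c(Q)/Q^2$ is decreasing, there is no rebound.*

(*ii*) *If $c(Q)/Q^p$ is decreasing for some $p>2$, every rebound has $x<p-1$.*

(*iii*) *If $c$ is subadditive, every rebound has $x<\sqrt2$.*

(*iv*) *If $c$ is convex, every rebound has $x<1+\sqrt\sigma$.*

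Proof. Part (*i*) follows from Lemma 4.1(*ii*).

For (*ii*), put $m=p-1>1$. For $q\ge1$ we have $u(q)\le u_1q^m$. Replacing $u(q)$ by $u_1q^m$ in (2) therefore gives a majorant of $f_{\rho_1}$ on $[1,\infty)$ that agrees with it at its minimizer $1$. The derivative of this majorant at $1$ must be nonnegative, and so

$$k\le mu_1+1-\theta_{11}+m\theta_{11}\frac{\rho_1u_1}{1+\rho_1u_1}\le m(1+u_1).$$

Lemma 4.1(*iv*) gives $k>x(1+u_1)$. Hence $x<m$.

For (*iii*), monotonicity and subadditivity give $c(x)\le\lceil x\rceil c(1)$. By Lemma 4.1(*ii*), $x^2<\lceil x\rceil$. This is impossible for $x>2$, where $x^2>x+1$. For $1<x\le2$ it means $x<\sqrt2$.

For (*iv*), let $\ell$ be the affine function that agrees with $c$ at $1$ and $x$, and put $\bar u(q)=\ell(q)/q$. Then $u\le\bar u$ on $[1,x]$, and

$$\bar u'(x)=\frac{u_2-u_1}{x(x-1)}>0 .$$

Replacing $u$ by $\bar u$ in (2) gives a majorant of $f_{\rho_2}$ on $[1,x]$ that agrees with it at its minimizer $x$. Its derivative at $x$ is thus nonpositive:

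$$-\frac{k}{x^2}+\bar u'(x)+1-\theta_{22}+\frac{x\sigma\rho_2\bar u'(x)}{(1+\rho_2u_2)^2}\le0 .$$

Dropping the last term and multiplying by $x(x-1)$, we obtain

$$k\,\frac{x-1}{x}\ge u_2-u_1+x(x-1)(1-\theta_{22}).$$

On the other hand, $f_{\rho_1}(1)\le f_{\rho_1}(x)\le f_{\rho_2}(x)$ gives

$$k\,\frac{x-1}{x}\le u_2-u_1+x(1-\theta_{22})-(1-\theta_{11}).$$

It follows that $0<1-\theta_{11}\le x(2-x)(1-\theta_{22})$. Hence $1-\theta_{11}<x(2-x)$, which means $(x-1)^2<\theta_{11}\le\sigma$. □

**5. Instances showing that the bounds are sharp.** We work in scaled units. The first two examples rest on the following observation: if two lots tie at an infinite rate, then a large finite rate can favor the smaller one.

**Lemma 5.1** *Suppose that $f_\infty$ has exactly two global minimizers, $1$ and $x>1$, and that $c(x)>x^2c(1)$. Let $\eta>0$. After a sufficiently small increase of $k$, there are finite rates $\rho_1<\rho_2$ such that all optimal lots at $\rho_1$ lie in $(1-\eta,1+\eta)$ and all optimal lots at $\rho_2$ lie in $(x-\eta,x+\eta)$.*

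Proof. We may assume $\eta<(x-1)/2$. Take $I$ from (A) for fixed costs in $[k,k+1]$. Since $c$ is bounded away from zero on $I$,

$$f_\rho(q)=f_\infty(q)-\frac{\sigma q^2}{\rho\,c(q)}+O(\rho^{-2})\quad\text{uniformly on } I. \tag{5}$$

We claim that for large $\rho$ all optimal lots lie in $(1-\eta,1+\eta)$. Otherwise, by (B), there are rates $\rho^{(n)}\to\infty$ with optimal lots $q_n\to x$. Uniform convergence gives $f_\infty(q_n)\to\min f_\infty=f_\infty(x)$, and hence $c(q_n)\to c(x)$. Using (5) and $f_\infty(q_n)\ge f_\infty(1)$, we find

$$\liminf_{n\to\infty}\ \rho^{(n)}\left(f_{\rho^{(n)}}(q_n)-f_{\rho^{(n)}}(1)\right)\ge\sigma\left(\frac1{c(1)}-\frac{x^2}{c(x)}\right)>0 .$$

This contradicts the optimality of $q_n$ and proves the claim. Fix such a large rate $\rho_1$.

Now replace $k$ by $k+\delta$ with $\delta>0$ small. By (B), the optimal lots at $\rho_1$ stay in $(1-\eta,1+\eta)$, and those at $\rho=\infty$ stay within $\eta$ of $1$ or $x$. Every $q<x$ satisfies $f_\infty(q)+\delta/q>f_\infty(x)+\delta/x$. The optimal lots at $\rho=\infty$ therefore lie in $(x-\eta,x+\eta)$. By (5) and (B), the same holds at some finite $\rho_2>\rho_1$. □

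**Example 5.1 (Full Truckloads With Identical Trucks)** Let $1<x<\sqrt2$, and put

$$s=(x-1)^2,\qquad k=x^2-2s>0,\qquad c(q)=s\lceil q\rceil .$$

On $(0,1]$, the function $f_\infty(q)=(2x-1)/q+q$ decreases strictly to $2x$. For $q>1$ we have $f_\infty(q)\ge x^2/q+q\ge2x$, with equality throughout exactly at $q=x$. Moreover, $c(x)=2s>x^2c(1)$. Lemma 5.1 gives rebounds with factors arbitrarily close to $x$.

For the next example, note that if $P(q)=zq-k-q^2$, then

$$f_\infty(q)=z+\frac{c(q)-P(q)}{q}. \tag{6}$$

**Example 5.2 (Bounded Growth Exponent)** Let $p>2$ and $1<x<p-1$, and choose $\mu\in(x+1,p)$. For $L>0$ put $k=(\mu-1)L+1$ and $z=\mu L+2$, so that

$$P(q)=L+\mu L(q-1)-(q-1)^2 .$$

Since $1+\mu(x-1)>x^2$, we can take $L$ so large that $P(x)>x^2L$ and $P$ increases strictly on $(0,x]$. Define

$$c(q)=\begin{cases}L,& q\le1;\\ \min\{Lq^p,P(x)\},& 1<q\le x;\\ P(x)(q/x)^p,& q>x.\end{cases}$$

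For $q>1$ we have $P(q)<L+\mu L(q-1)<Lq^p$. In particular $c(x)=P(x)$, so $c$ is continuous and increasing, and $c(q)/q^p$ is decreasing. For $q>x$, the inequality $pP(x)/x>\mu L$ gives

$$P(q)<P(x)+\mu L(q-x)<P(x)(q/x)^p .$$

Thus $c\ge P$, with equality exactly at $1$ and $x$. By (6), Lemma 5.1 applies and gives rebounds with factors arbitrarily close to $x$.

The convex case needs a different construction, which also settles the sharpness of (4).

**Example 5.3 (A Convex Schedule With Two Prices)** Let $1<x<1+\sqrt\sigma$ and $k=x^2$. For small $\varepsilon>0$ put

$$c(q)=\varepsilon^3q+\varepsilon\max\{q-1,0\},\qquad \rho_1=\varepsilon^{-2},\qquad \rho_2=\varepsilon^{-4},$$

and let $\varepsilon\downarrow0$.

At rate $\rho_2$ every lot has fill rate below $\varepsilon$. Hence $f_{\rho_2}(q)\to x^2/q+q$ uniformly on compact sets. By (A) and (B), the optimal lots tend to $x$ and the optimal cost tends to $2x$.

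At rate $\rho_1$ the objective decreases strictly on $(0,1]$, and

$$f_{\rho_1}(1)\to x^2+1-\sigma<2x .$$

For fixed $\eta>0$ and $q\ge1+\eta$ we have $\rho_1u(q)\ge\eta/((1+\eta)\varepsilon)$. On this range the fill rate $\theta$ tends to zero uniformly, and $f_{\rho_1}(q)\ge2x\sqrt{1-\theta}$. Hence any optimal lots $q_1$ at $\rho_1$ tend to $1$, and the rebound factor tends to $x$.

Finally, $f_{\rho_2}(q)\ge x^2/q+(1-\varepsilon)q$, and the right side decreases on $(0,x]$. Therefore

$$\liminf_{\varepsilon\downarrow0}\ \frac{\min_{q\le q_1}f_{\rho_2}(q)}{\min_{q>0}f_{\rho_2}(q)}\ge\frac{x^2+1}{2x}=1+\frac{(x-1)^2}{2x}.$$

As $x\uparrow1+\sqrt\sigma$, this tends to the constant in (4).

**Example 5.4 (A Prescribed Value of $\kappa$)** Let $\kappa>1$ and $1<x<(1+\kappa)^2/(4\kappa)$. Let $c$ equal $L$ on $(0,1]$ and $x\kappa L$ on $(1,x]$. Put $\bar\rho=1/L$, and define $k$ by $f_{\bar\rho}(1)=f_{\bar\rho}(x)$, that is,

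$$k\,\frac{x-1}{x}=(\kappa-1)L+x\left(1-\frac{\sigma}{1+\kappa}\right)-\left(1-\frac\sigma2\right).$$

Take $L$ so large that $k>x^2$. For $q>x$ put $c(q)=Mq$, where $M>k+\kappa L+1$. Then $c$ is increasing, and $f_\rho(q)>M>f_\rho(1)$ for $q>x$. By (C), only $1$ and $x$ can be optimal.

Since $\partial f_\rho(q)/\partial\rho=\sigma c(q)/(1+\rho u(q))^2$, the derivative of $f_\rho(1)-f_\rho(x)$ at $\bar\rho$ equals

$$\sigma L\left(\frac14-\frac{x\kappa}{(1+\kappa)^2}\right)>0 .$$

So for $t>1$ close to $1$, the lot $1$ is optimal at $\rho_1=\bar\rho/t$ and the lot $x$ is optimal at $\rho_2=t\bar\rho$. This rebound has factor $x$, and $\sqrt{\rho_1\rho_2}\,u(x)=\kappa$.

Combining the examples with Section 4 gives our main result.

**Theorem 5.1** *For all $\lambda,a,h>0$ and $0<b<\infty$:*

(*i*) *The suprema of the rebound factor are those in Table 1. The value $\sqrt2$ is approached by FTL costs with identical trucks, and $1+\sqrt\sigma$ by convex costs with two linear pieces.*

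(*ii*) *Over all ordering cost functions, the supremum of the factors of rebounds with a given $\kappa>1$ is $(1+\kappa)^2/(4\kappa)$. No rebound has $\kappa\le1$.*

(*iii*) *Inequality (4) holds for all ordering cost functions. Its constant cannot be lowered, even for convex costs with two linear pieces.*

Proof. Part (*i*) follows from Lemma 4.4 and Examples 5.1–5.4, where we let $\kappa\to\infty$ for the last row of the table. Part (*ii*) follows from Lemma 4.2 and Example 5.4. Part (*iii*) follows from Lemma 4.3 and Example 5.3. □

One might still hope that the optimal lot size changes direction only a bounded number of times. This fails even for subadditive costs.

**Theorem 5.2** *Let $\lambda,a,h>0$, $0<b<\infty$, $x>1$, $\eta>0$ and $n\in\mathbb N$. There are $Q_0>0$, an ordering cost function with $2n+1$ constant steps, and rates $0<r_1<\dots<r_{2n}$ with the following property. The optimal lot $Q_i$ at rate $r_i$ is unique, and $Q_i/Q_0$ lies within $\eta$ of $1$ for odd $i$ and within $\eta$ of $x$ for even $i$. If $x<\sqrt2$, the function can be chosen subadditive.*

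Proof. Choose $z>2x$, put $k=zx/(x+1)$ and $P(q)=zq-k-q^2$, and choose $M>\max P=z^2/4-k$. Then $P$ increases strictly on $(0,z/2]$, and

$$P(1)=\frac{z}{x+1}-1>0,\qquad P(x)=x^2P(1).$$

Let $w(q)=\sigma q^2/P(q)$, so that $w(1)=w(x)$. The derivative of $P(q)/q^2$ vanishes only at $2x/(x+1)\in(1,x)$. Hence $w$ maps every small neighborhood of $1$, and every small neighborhood of $x$, onto a neighborhood of $w(1)$. We can therefore choose points $q_1,\dots,q_{2n}\in(0,z/2)$ with $P(q_j)>0$, alternately within $\eta$ of $1$ and of $x$, such that the numbers $w_j=w(q_j)$ satisfy $w_1>\dots>w_{2n}>0$.

For small $\delta>0$ put

$$\gamma_j=P(q_j)+\tfrac12\delta q_jw_j^2,\qquad \rho_j=\frac1{\delta w_j}.$$

The rates $\rho_j$ increase strictly with $j$. Set $c(q)=\gamma_j$ when $q_j$ is the smallest chosen point with $q_j\ge q$, and set $c(q)=M$ to the right of all chosen points. This function is positive and left continuous, and it is increasing for small $\delta$.

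We have $k+\gamma_j>q_j(z-q_j)>q_j^2$. By (C), only the right endpoint $q_j$ of a bounded step can be optimal on that step. By (2) and (6),

$$f_{\rho_i}(q_j)=z+\tfrac12\delta w_j^2-\frac{\sigma q_j^2}{q_j+\rho_i\gamma_j}=z+\tfrac12\delta\left((w_j-w_i)^2-w_i^2\right)+O(\delta^2).$$

On the part of the last step that lies in the interval $I$ of (A), the cost is at least $2\sqrt{k+M}-O(\delta)$, and $2\sqrt{k+M}>z$. For small $\delta$, the point $q_i$ is therefore the unique optimal lot at $\rho_i$, for every $i$.

Now suppose $x<\sqrt2$. As $z\downarrow2x$, the ratio $\max P/P(1)$ tends to $x^2<2$. We may thus choose $z$ and $M$ with $\max P<M<2P(1)$, and then choose the points so that $P(q_j)>M/2$. This gives $M/2<c\le M$ everywhere, and every such function is subadditive. □

**6. The best upper bound on the optimal cycle length under a majorant.** We return to the original units and to the second bound of Birbil et al. (2015). For $\alpha,\beta>0$ put

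$$A=\frac{\alpha}{h\sigma},\qquad B=\sqrt{\frac{2(a+\beta)}{\lambda h\sigma}} .$$

Their Lemma 5.3 bounds the optimal cycle length by $A+\sqrt{A^2+B^2}$ whenever $c(Q)\le\alpha Q+\beta$. We determine the best bound for any majorant and any rate. For the constant ordering cost function with value $\gamma>0$, let $F_\gamma$ and $v_\gamma(r)$ denote the objective and its minimum. Let $Q_\gamma(r)$ be its optimal lot, which is unique by (C).

**Theorem 6.1** *Let $\bar c$ be an ordering cost function and $r\ge0$.*

(*i*) *The supremum of the optimal lots at rate $r$, over all ordering cost functions $c\le\bar c$, equals*

$$\sup\{Q_\gamma(r):\gamma>0,\ v_\gamma(r)\le v_{\bar c}(r)\}.$$

(*ii*) *For every such $c$ and every rate, each optimal cycle length is at most $v_{\bar c}(0)/(\lambda h\sigma)$. At rate zero this value is attained by some $c\le\bar c$. For $\bar c(Q)=\alpha Q+\beta$ it equals $A+B$, and it is attained by a concave function with two linear pieces.*

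Proof. Let $Q^*$ be optimal for some $c\le\bar c$, and put $\gamma=c(Q^*)$. For $Q\le Q^*$ we have $c(Q)\le\gamma$, and so

$$F_\gamma(r,Q)\ge F_c(r,Q)\ge F_c(r,Q^*)=F_\gamma(r,Q^*).$$

The unique minimizer $Q_\gamma(r)$ therefore cannot be smaller than $Q^*$. Moreover,

$$v_\gamma(r)\le F_\gamma(r,Q^*)=v_c(r)\le v_{\bar c}(r).$$

Conversely, suppose $v_\gamma(r)\le v_{\bar c}(r)$, and take $c=\min\{\gamma,\bar c\}$. Then $F_c=\min\{F_\gamma,F_{\bar c}\}$, so $Q_\gamma(r)$ is optimal for $c$. This proves (*i*).

At rate zero, (1) becomes $\lambda(a+c(Q))/Q+h\sigma Q/2$. Hence

$$v_\gamma(0)=h\sigma Q_\gamma(0)=\sqrt{2\lambda h\sigma(a+\gamma)} .$$

Since $\bar c$ is positive, $v_{\bar c}(0)>\sqrt{2\lambda h\sigma a}$, and so some $\gamma>0$ satisfies $v_\gamma(0)=v_{\bar c}(0)$. The supremum in (*i*) is thus $v_{\bar c}(0)/(h\sigma)$, and $\min\{\gamma,\bar c\}$ attains it. By Lemma 4.2 no rebound starts at rate zero, so the bound holds at all rates. Finally, an affine majorant has $v_{\bar c}(0)=\lambda\alpha+\sqrt{2\lambda h\sigma(a+\beta)}=\lambda h\sigma(A+B)$. □

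The ratio of $A+\sqrt{A^2+B^2}$ to $A+B$ lies strictly between $1$ and $2$, and it tends to $2$ as $A/B\to\infty$. So the earlier formula can always be improved, but no bound that depends only on $\lambda,a,h,b,\alpha,\beta$ gains more than a factor of two. Birbil et al. (2015, Section 6.1) also raise the question of choosing the best affine majorant. Part (*ii*) supplies the criterion for bounds that do not use the rate: one should minimize the optimal EOQ cost of the majorant itself.

**7. Conclusion and Future Research.** We have determined how far the two cycle length bounds of Birbil et al. (2015) can be strengthened. The affine bound has a sharp form that is as easy to evaluate as the original. The comparison with rate zero extends to any two rates under economies of scale, and to any ordering cost function when the fill rate at the higher rate is at least $\sigma/2$. Outside these cases it can fail, even for identical trucks, and Theorem 5.1 gives the exact size and cost of the failure.

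The failure is confined to systems in which most demand is backordered. Our extremal examples use very large rates or steep tariffs. They mark the limits of the theory and are not meant as typical instances.

Two questions remain open. We do not know the sharp constant in (4) for subadditive costs, which may be much smaller than the general one. It would also be useful to know whether similar constants govern changes in $h$ and $b$, or the discounted cost criterion.

**Appendix A. Subadditivity of Carload Schedules.** Consider trucks of capacity $C$ with setup costs $s_1\ge s_2\ge\dots\ge0$. Suppose they share an increasing concave load charge $\phi$ on $[0,C]$ with $\phi(0)=0$. The transportation cost is

$$\sum_{i=1}^{\lceil Q/C\rceil}s_i+\Phi(Q),\qquad\text{where }\ \Phi(nC+y)=n\phi(C)+\phi(y)\ \text{ for } n\in\mathbb Z_+,\ 0\le y\le C .$$

The ceiling function is subadditive, and the partial sums of the $s_i$ are increasing and subadditive. So the first term is subadditive.

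Since $\Phi(Q+C)=\Phi(Q)+\phi(C)$, it suffices to check subadditivity of $\Phi$ for $y,y'\in[0,C]$. If $y+y'\le C$, it follows from concavity and $\phi(0)=0$. Otherwise, $y$ and $y'$ lie between $y+y'-C$ and $C$ and have the same sum as these two points. Concavity then gives

$$\Phi(y+y')=\phi(C)+\phi(y+y'-C)\le\phi(y)+\phi(y').$$

Adding a nonnegative, increasing, concave purchase price preserves subadditivity. Lemma 4.4(*iii*) thus applies to all ordering cost functions of this form.
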